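# A Complexity Dichotomy for Transfer Learning of Stochastic Kriging with Matérn Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Transfer stochastic kriging predicts the curve of one unit from replications of several related processes, each observed at its own inputs. We classify the cost of this prediction. The processes are a fixed, known, full-rank mixture of Matérn fields in fixed dimension, and the noise is equicorrelated within replications. The design is arbitrary, and running time may depend only polylogarithmically on the noise variances and the input resolution. If no process is mean-square differentiable and transfer can reduce the prediction error by at most a bounded factor, then $N$ observations can be processed essentially exactly in time $\tilde O(N^{3/2})$. Within this case, the time is nearly linear for scalar inputs and smoothness at most $1/2$. In every other case, prediction is equivalent to solving general sparse linear systems. The equivalence holds even if the responses are drawn from the model and the mean squared error may exceed the optimum by any fixed power of $N$. The hard instances have clustered inputs and noise correlation close to one; at fixed noise levels the time is nearly linear. The hardness extends to Gaussian kernels on a growing interval. For differentiable processes we also prove, with no complexity assumption, that Vecchia approximations of the responses can need order $N^2$ conditioning entries.

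**Index Terms**—Stochastic kriging, Transfer learning, Heterogeneous replications, Laplacian solvers, Fine-grained complexity

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $I$, $D$ | Number of processes, input dimension |
| $N$, $B$ | Total number of observations and queries, precision in bits |
| $W_e$, $\nu_e$ | The $e$th latent Matérn field and its smoothness |
| $f_i$, $\mu_i$ | Mean trend of the $i$th process and its smoothness |
| $b_{i,m}$ | Random offset of replication $m$ in process $i$ |
| $s_i^2$, $t_i^2$ | Variances of the offset and of the independent noise |
| $y$, $y^*$ | Observed and queried responses |
| $R^*$ | Smallest attainable total mean squared error |
| $\tilde O(\cdot)$ | Bound up to a factor polynomial in $B$ |

## 1 INTRODUCTION

Stochastic kriging (SK) models replicated functional responses as a Gaussian process (GP) plus noise that may be correlated within a replication [2], [3]. Yao, Wu, Li and Wang [1] extended SK to predict an individual replication with help from related processes. Their setting has three features:

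- *Heterogeneous replications*: every unit is measured at its own inputs.
- *Within-process correlation*: units share a trend, and the noise of each unit is equicorrelated.
- *Between-process correlation*: the trends share latent components.

To contain the cost, they average the replications at each input and treat the sources as independent. The cost is still cubic, and they close by asking for faster inference that retains the quality of individual predictions.

There are grounds for optimism. A Matérn GP with scalar inputs and independent noise can be fitted in nearly linear time, however small the noise is. Equicorrelation adds only one random number per replication. The covariance matrix can still be multiplied by a vector in nearly linear time.

We show that the answer nevertheless has a sharp boundary. For a fixed full-rank mixture of Matérn fields, with arbitrary designs and noise variances, the contributions are as follows.

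- If no process is differentiable and the gain from transfer is bounded, we give a subquadratic and essentially exact predictor. It uses all raw observations and all interactions among sources (Theorem 1).
- Otherwise, prediction has the same complexity exponent as general sparse linear systems. This remains true when the error may be $N^{100}$ times the optimum, so it applies to approximate inference of every kind (Theorem 2).
- For a differentiable process, some designs force quadratic size on every accurate Vecchia approximation of the responses (Theorem 3).

Among non-differentiable models, therefore, the hard ones are those in which transfer can help by an unbounded factor. The reductions are unconditional. Reading Theorem 2 as a quadratic lower bound requires the hypothesis that sparse linear systems have no subquadratic solver.

Section 2 reviews related work and formulates the problem. Section 3 states the results, and Section 4 applies them to the structure used in [1]. Section 5 concludes. The proofs are in the supplementary materials at the end.

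## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Related works

Fast methods for a single GP include Kalman filtering [4], hierarchical factorization [5], and Vecchia or sparse Cholesky approximation [6], [7]. For multiple outputs, exact inference can be decoupled under orthogonal mixing when the outputs share their inputs [8]. The fine-grained lower bounds for kernel methods in [9], [10] use an input dimension that grows with $N$. Our hard instances use a fixed kernel on a line.

Linear systems in graph Laplacians can be solved in nearly linear time [11], [12], and Laplacians have served as preconditioners for finite elements [13]. Their connection with two-way effects models is well known [14], and Cholesky fill in crossed designs is studied in [15]. Theorem 1 combines these solvers with a multiscale graph, of the kind used to describe function spaces by hyperbolic fillings [16].

The closest work to Theorem 2 is that of Kyng and Zhang [17]. They showed that slight generalizations of Laplacians, including two-commodity and truss matrices, are as hard as general linear systems. Our first step, which rewrites a system using only additions, follows them and Itai [18], and our two-process construction is modeled on two-commodity equations. We add the realization of such equations by a fixed GP, the classification of the models that permit it, and the passage from numerical accuracy to statistical accuracy.

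On the statistical side, Cai, Kim and Pu [19] found that transfer can improve rates for functional means only if the source–target difference is smoother than the mean. The value of cokriging is also examined in [20], [21]. The cancellation condition in Lemma 1 is a GP counterpart of the condition in [19].

### 2.2 Problem formulation for SK

A measurement of replication $m$ of process $i$ at input $x$ is

$$y_i^{(m)}(x)=f_i(x)+b_{i,m}+\xi,\qquad b_{i,m}\sim N(0,s_i^2),\quad \xi\sim N(0,t_i^2). \tag{1}$$

Each measurement has its own $\xi$. The offsets, the $\xi$'s and the vector field $f=(f_1,\dots,f_I)^T$ are independent. This is the equicorrelated noise of [1], with $s_i^2=\sigma_i^2\rho_i$ and $t_i^2=\sigma_i^2(1-\rho_i)$.

An *instance* lists the noise variances, the triples $(i,m,x)$ that are observed, and the triples at which a new measurement is to be predicted. There are $N$ triples in total, with at least one of each kind. For an integer $B\ge\log_2N$, the inputs lie in $2^{-B}\mathbb Z^D\cap[0,1]^D$ and the variances $s_i^2,t_i^2$ lie in $[2^{-B},2^B]$.

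An algorithm receives the instance and $y$, and returns $\hat y$. It may be nonlinear and randomized. It is **$\Gamma$-optimal** if, on every instance,

$$E\|\hat y-y^*\|^2\le\Gamma R^*,\qquad R^*=E\|E[y^*\mid y]-y^*\|^2, \tag{2}$$

where the responses follow (1).

Time is counted in real arithmetic operations, including square roots, exponentials and random draws. We write $\tilde O(N^\tau)$ for $N^\tau\,\mathrm{poly}(B)$. Constants $C$ may depend on the law of $f$ and may change from line to line.

### 2.3 The benchmark problem

A **sparse linear system** consists of a nonsingular integer matrix $A$ with at most $n$ nonzero entries and an integer vector $r$. For some $B\ge\log_2(2n)$, all entries and $\|A^{-1}\|$ are at most $2^B$ in absolute value. A solver must return $\hat u$ with $\|\hat u-A^{-1}r\|\le2^{-B}$, with probability at least $2/3$.

Conjugate gradients solve this problem in $O(n^2)$ exact operations; see [22] for finite precision. We know of no solver with time $\tilde O(n^\tau)$ and $\tau<2$. A hypothesis excluding such solvers is used in [23].

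## 3 THEORY DEVELOPMENT

We make the following assumptions.

- **A1** The trends are $f_i=\sum_e\alpha_{i,e}W_e$. The finitely many $W_e$ are independent centered stationary GPs, with spectral densities $S_e(\omega)\propto(1+\beta_e^2|\omega|^2)^{-\nu_e-D/2}$ and $\nu_e,\beta_e>0$.
- **A2** The matrix $\alpha=(\alpha_{i,e})$ has full row rank.
- **A3** The dimension $D$ and the law of $f$ are fixed and known. The design and the noise variances vary with the instance.

A1 describes a convolution process with one smoothing kernel per latent white noise. A2 says that no trend is an exact linear combination of the others. Sources may interact.

### 3.1 The gain from transfer

For $0\ne c\in\mathbb R^I$, the smoothness of $c^Tf$ is

$$\nu(c)=\min\{\nu_e:(c^T\alpha)_e\ne0\}.$$

Let $\mu_i$ be the smoothness of $f_i$. The spectral density of $f_i$ has order $(1+|\omega|^2)^{-\mu_i-D/2}$, so $f_i$ is mean-square differentiable exactly when $\mu_i>1$.

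The model has a **cancellation at process $i$** if $\nu(c)>\mu_i$ for some $c$ with $c_i\ne0$. Its **transfer gain** is the supremum, over instances with one query, of

$$\frac{\operatorname{Var}(y^*\mid\text{observations of the queried process})}{\operatorname{Var}(y^*\mid\text{all observations})}.$$

**Lemma 1.** *Under A1–A3, the following are equivalent:*

1. *The transfer gain is finite.*
2. *There is no cancellation.*
3. *For some $c_0>0$, every covariance matrix $K$ of finitely many trend values satisfies $c_0K_{\rm diag}\preceq K\preceq I\cdot K_{\rm diag}$. Here $K_{\rm diag}$ is $K$ with the between-process blocks set to zero.*

**Remarks on Lemma 1:** The gain is unbounded when other processes can remove the roughest part of a trend. A finite gain can still be a large constant. The proof is in Section A.

### 3.2 The dichotomy

**Theorem 1** *(Subquadratic prediction). Assume A1–A3. Suppose that the transfer gain is finite and that $\mu=\max_i\mu_i\le1$. Then there is a $(1+2^{-B})$-optimal algorithm with time $\tilde O(N^{\tau_0})$, where*

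$$\tau_0=\max\Big\{1,\ \frac32-\frac{1-\mu}{D}\Big\}\le\frac32. \tag{3}$$

*In particular, the time is $\tilde O(N)$ when $D=1$ and $\mu\le1/2$.*

The proof is in Section C. It compares each trend with a Gaussian field on a sparse graph. A replication becomes one more vertex, and an observation becomes one more edge. Any pattern of replications is thus absorbed into a Laplacian preconditioner.

**Theorem 2** *(Equivalence with sparse linear systems). Assume A1–A3. Suppose that the transfer gain is infinite or that some $\mu_i>1$. For any fixed $\tau\ge1$ and $\kappa\ge1$, the following are equivalent:*

*(a) Sparse linear systems can be solved in time $\tilde O(n^\tau)$.*

*(b) There is a $(1+2^{-B})$-optimal algorithm with time $\tilde O(N^\tau)$.*

*(c) There is an $N^\kappa$-optimal algorithm with time $\tilde O(N^\tau)$.*

*The implication from (c) to (a) uses only instances in which the inputs lie on a line, no process is observed twice at one input, and all queries concern one replication. That replication can belong to any process that is differentiable or has a cancellation.*

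The proof is in Section D. A contrast of nearby measurements removes the trends and leaves a linear equation among the offsets. Assigning the measurements to replications then encodes an arbitrary system. To handle a prescribed right-hand side, we hide it as a small shift of simulated data.

**Remarks on Theorem 2:** Theorems 1 and 2 cover every model satisfying A1–A3. If sparse systems have no solver with $\tau<2$, the conditions of Theorem 1 are necessary and sufficient for subquadratic prediction. Averaging replications does not help on the hard instances, because their sample means equal the raw data. When the system has polynomially bounded entries and inverse, the input spacing and $1-\rho_i$ need only be polynomially small.

### 3.3 Local approximation and the scope of the hardness

A Vecchia approximation of the responses orders the observations and uses a density $\prod_jq_j(y_j\mid y_{S_j})$, where $S_j$ is a subset of the earlier observations. For this class the lower bound needs no complexity hypothesis.

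**Theorem 3** *(Failure of local conditioning). Assume A1–A3 and let $f_1$ be differentiable. There is an absolute constant $c_1>0$ with the following property. For every $n$ and $\Gamma>1$, there are noise variances and a design of $6n$ observations of process 1 such that, in every ordering, at least $n$ observations satisfy*

$$\operatorname{Var}(y_j\mid y_S)\ge\Gamma\operatorname{Var}(y_j\mid\text{all earlier observations})$$

*for every set $S\not\ni j$ with $|S|+1\le c_1n$. Hence every Vecchia approximation $Q$ of the true law $P$ with $\mathrm{KL}(P\|Q)<\frac12\log\Gamma$ has $n$ conditioning sets of size greater than $c_1n-1$.*

The proof is in Section E. The next statement follows from standard techniques, as shown in Section F. It shows that the hardness relies both on small independent noise and on heterogeneity.

**Proposition 1.** *Under A1–A3, a $(1+2^{-B})$-optimal prediction can be computed*

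1. *in time $\tilde O(\gamma N)$, if $\sigma_i\le C$ and $t_i^2\ge1/\gamma$ for all $i$, where $\gamma\ge1$;*
2. *in time $\tilde O(N)$, if $D=1$ and the replications within each process have identical inputs.*

## 4 CASE STUDY

We apply the results analytically to the two main modeling choices in [1].

The first is the star structure. The sources are $f_i=W_i$ for $i<I$, where $I\ge2$, and the target is

$$f_I=\sum_{i<I}\alpha_iW_i+W_I,\qquad\alpha_i\ne0. \tag{4}$$

**Corollary 1.** *For (4) with Matérn fields, Theorem 1 applies if $\nu_I\le\nu_i\le1$ for every source $i$. Otherwise Theorem 2 applies.*

*Proof.* If $\nu_I>\nu_i$ for some source, then $f_I-\sum_i\alpha_if_i=W_I$ is a cancellation at the target. Suppose instead that $\nu_I\le\nu_i$ for all sources. A combination with $c_I\ne0$ has smoothness $\nu_I$, and one with $c_I=0$ has smoothness $\min\{\nu_i:c_i\ne0\}$. Neither is a cancellation, so only differentiability remains to be checked. ∎

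For example, take scalar inputs and one source with the exponential kernel, so that $\nu_1=1/2$. If $\nu_I\le1/2$, joint prediction takes nearly linear time. If $\nu_I>1/2$, each process alone still takes nearly linear time, but predicting one target unit from both is as hard as a general sparse system.

Independence of the sources therefore does not put a model on the fast side of the dichotomy. Nor is it needed: any full-rank $\alpha$ with a common smoothness $\nu_e\le1$ falls under Theorem 1.

The second choice is the Gaussian smoothing kernel.

**Corollary 2.** *Let the covariance of $f_1$ be a fixed finite positive combination of Gaussian kernels, and let scalar inputs range over $[0,N]$. Then (c) implies (a) in Theorem 2, and the conclusion of Theorem 3 holds.*

The proof is in Section F. The corollary covers the kernels and noise of [1] when the unit of interest shares the trend of its process. The interval must be long relative to the length-scale for our construction to work.

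## 5 CONCLUSION

For full-rank Matérn mixtures with equicorrelated noise, individualized prediction on arbitrary designs either takes time $\tilde O(N^{3/2})$ or is equivalent to solving sparse linear systems. Differentiability and unbounded transfer gain each lead to the second outcome. Allowing a polynomial loss in statistical accuracy does not change it.

Several topics remain open. We do not know whether the exponent (3) is optimal when it exceeds one. The hardness concerns worst-case designs with noise correlation near one, and it says nothing about uniformly random inputs. Finally, noise generated by a further convolution process, as suggested in [1], gives each replication many latent variables and calls for a separate classification.

## SUPPLEMENTARY MATERIALS

### A. Gaussian facts and proof of Lemma 1

A stationary GP with spectral density $S$ has a reproducing kernel norm with $\|\varphi\|^2\propto\int|\hat\varphi|^2/S$. For smoothness $\nu$, this is equivalent to the Sobolev norm of $H^{\nu+D/2}$. If $K$ is the covariance matrix at distinct inputs, then $z^TK^{-1}z$ is the least squared norm of a function interpolating $z$.

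Let $Y$ be a vector of measurements with covariance $\Xi$. Define the **cost** of a vector $v$ as $(v^T\Xi^{-1}v)^{1/2}$. It is the least constant such that $|\lambda^Tv|\le\operatorname{cost}(v)\operatorname{sd}(\lambda^TY)$ for all $\lambda$. We use three consequences.

- **(G1)** Suppose $v$ is the change in $Y$ caused by adding $\varphi_e$ to each $W_e$, numbers $u$ to the offsets, and numbers $w$ to the independent noises. By Cauchy–Schwarz, $\operatorname{cost}(v)^2\le\sum\|\varphi_e\|^2+\sum(u/s_i)^2+\sum(w/t_i)^2$.
- **(G2)** If $v_j=1$ and $v_S=0$, then $\operatorname{Var}(Y_j\mid Y_S)\ge\operatorname{cost}(v)^{-2}$.
- **(G3)** By Pinsker's inequality, the laws of $Y$ and $Y+v$ are within $\operatorname{cost}(v)/2$ in total variation.

A Matérn field restricted to a line is Matérn with the same smoothness, so all lower bounds are proved with $D=1$. Fix a smooth $\psi$ supported in $(-1,1)$ with $\psi(0)=1$. For $h\le1$, scaling gives

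$$\|\psi((\cdot-z)/h)\|_{W_e}\le Ch^{-\nu_e}. \tag{5}$$

Let $\delta_h^p$ denote a difference of order $p$ and step $h$. Since $|e^{\mathrm ih\omega}-1|^{2p}\le C|h\omega|^{2\nu'}$ for $0<\nu'\le p$,

$$\operatorname{sd}(\delta_h^p\,c^Tf)\le Ch^{\nu'}\qquad\text{if }0<\nu'<\nu(c)\text{ and }\nu'\le p. \tag{6}$$

**Statement 2 implies statement 3.** Let $a_i(\omega)$ be the unit vector proportional to $(\alpha_{i,e}S_e(\omega)^{1/2})_e$. By A2, these vectors are linearly independent at each $\omega$.

As $|\omega|\to\infty$, $a_i(\omega)$ converges to a unit vector proportional to $(\alpha_{i,e}w_e\mathbf 1\{\nu_e=\mu_i\})_e$, with constants $w_e>0$. Limits with different $\mu_i$ have disjoint supports. A linear dependence among limits with the same $\mu_i$ would give a cancellation. Hence the limits are independent too.

By continuity, the eigenvalues of the Gram matrix of the $a_i(\omega)$ lie in $[c_0,I]$ for all $\omega$, with $0<c_0\le1$. Thus the spectral matrix of $f$ lies between $c_0$ and $I$ times its diagonal. Integration gives statement 3.

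**Statement 3 implies statement 1.** The noise is independent across processes, so the lower bound in statement 3 also holds for the covariance of $(y,y^*)$. A conditional variance is a minimum of quadratic forms in that covariance. Under the block-diagonal covariance, the other processes carry no information about $y^*$. The gain is therefore at most $1/c_0$.

**Statement 1 implies statement 2.** Let $c$ be a cancellation at process $i$. Choose $\mu_i<\nu'<\nu(c)$ and an integer $p\ge\nu'$. Observe one replication of each process at $0,h,\dots,ph$, with $h$ a small power of two, but make the measurement of process $i$ at $0$ the query. Take all $s_j=1$ and $t_j=h^p$.

Differences remove the offsets, so (6) gives a prediction variance of at most $Ch^{2\nu'}$. With process $i$ alone, (5), (G1) and (G2) give a variance of at least $h^{2\mu_i}/C$. The ratio is unbounded as $h\to0$. ∎

### B. Sparse representation of the covariance

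The following lemma is a quantitative form of the discrete process convolution [24].

**Lemma 2.** *Let $\delta=2^{-C_0B}$, with $C_0$ a sufficiently large constant.*

1. *In time $\tilde O(N)$, one can construct a matrix $\Phi$ with $\mathrm{poly}(B)$ nonzero entries per row, such that $\Phi\Phi^T$ is entrywise within $O(\delta)$ of the covariance of $(y,y^*)$. The noise covariance is represented exactly.*
2. *Let $\Phi_o$ consist of the observation rows, and put $\tilde\Omega=\Phi_o\Phi_o^T$. Suppose a routine finds $w$ with $\|\tilde\Omega w-y\|\le\delta\|y\|$, with probability at least $1/2$. Then $O(B)$ calls and $\tilde O(N)$ further operations give a $(1+2^{-B})$-optimal prediction.*

*Proof.* Put $\ell=\log(1/\delta)$. The Matérn correlation at distance $d$ is a constant multiple of

$$\int_{\mathbb R}\exp\big(\nu a-e^a-d^2e^{-a}/(4\beta^2)\big)\,da.$$

On $|\operatorname{Im}a|\le\pi/3$, the integrand is analytic and bounded by $\exp(\nu\operatorname{Re}a-e^{\operatorname{Re}a}/2)$, uniformly in $d$. The trapezoidal rule with step $\eta$ therefore has error $O(e^{-2\pi^2/(3\eta)})$ [25, Theorem 5.1]. Take $\eta=1/\ell$ and keep the nodes with $|a|\le C\ell$. This gives a positive combination of $O(\ell^2)$ Gaussian kernels with uniform error $O(\delta)$.

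For the kernel $\exp(-|x-x'|^2/(2\lambda^2))$, use the features

$$\Big(\frac2{\pi\ell}\Big)^{D/4}e^{-|x-z|^2/\lambda^2},\qquad z\in\lambda\ell^{-1/2}\mathbb Z^D.$$

By Poisson summation, their inner product equals the kernel times $1+O(\delta)$. Setting the features with $\|x-z\|_\infty>C\lambda\sqrt\ell$ to zero adds an error $O(\delta)$ and leaves $O(\ell^D)$ nonzero features at each $x$. Multiply by the square roots of the mixture weights and by $\alpha_{i,e}$. Append one column for each offset and each independent noise. This proves part 1.

For part 2, residuals can be checked in time $\tilde O(N)$. Repeat the routine until it succeeds or the failure probability is below $\delta$, and use $w=0$ on failure. Return $\Phi_q\Phi_o^Tw$, where $\Phi_q$ consists of the query rows.

All covariance matrices involved have norm $2^{O(B)}$, and both $\tilde\Omega$ and $\operatorname{Cov}(y)$ have eigenvalues at least $2^{-B}$. The mean squared distance from the exact predictor is therefore at most $2^{O(B)}\delta$, where the exponent does not depend on $C_0$. This distance equals the excess risk, and $R^*\ge2^{-B}$. ∎

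### C. Proof of Theorem 1

**Step 1: a graph for one trend.** Fix a trend of smoothness $\nu\le1$. Let $X$ be its set of observed inputs and $K$ its covariance matrix on $X$.

Choose a smooth $\chi\ge0$, positive exactly on $(-1,1)^D$, whose integer translates sum to one. Put $\chi_{l,p}(x)=\chi(2^lx-p)$.

The vertices of the graph are the pairs $(l,p)$, with $0\le l\le B$ and $p\in\mathbb Z^D$, for which $\chi_{l,p}$ is nonzero somewhere on $X$. An edge of level $l$ joins $(l,p)$ and $(l-1,q)$ if $\chi_{l,p}\chi_{l-1,q}$ is nonzero somewhere on $X$. Each level has $O(N)$ vertices and edges. The vertices of level $B$ correspond exactly to $X$. Define

$$v^TLv=\sum_pv_{0,p}^2+\sum_{l=1}^B2^{2\nu l}\sum_{\text{edges of level }l}(v_{l,p}-v_{l-1,q})^2.$$

Every vertex is connected to level $0$, so $L$ is positive definite. Let $G$ be the block of $L^{-1}$ indexed by $X$. Then $z^TG^{-1}z$ is the minimum of $v^TLv$ over $v$ equal to $z$ on $X$. We claim that

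$$\frac{G}{CB}\preceq K\preceq CB^2N^aG,\qquad a=\max\Big\{0,\ 1-\frac{2-2\nu}D\Big\}. \tag{7}$$

**Step 2: the left inequality.** Given $v$, define

$$\varphi=\sum_pv_{0,p}\chi_{0,p}+\sum_{l=1}^B\sum_{\text{edges of level }l}(v_{l,p}-v_{l-1,q})\chi_{l,p}\chi_{l-1,q}.$$

On $X$, the sum telescopes to the values of $v$ at level $B$.

The functions at level $l$ have bounded overlap, supports of volume $O(2^{-lD})$, and derivatives of order $j$ bounded by $C2^{lj}$. For an integer $j$, the squared $H^j$ norm of that level is thus at most $C2^{l(2j-D)}$ times the sum of its squared coefficients. Hölder's inequality on the Fourier side extends this to $j=\nu+D/2$, where the factor is $C2^{2\nu l}$.

Summing the levels gives $\|\varphi\|^2\le CB\,v^TLv$. Hence $K^{-1}\preceq CB\,G^{-1}$.

**Step 3: the right inequality.** Given $\varphi$ with $\|\varphi\|=1$, put $v_{l,p}=\varphi(2^{-l}p)$. Level $0$ contributes $O(1)$ to $v^TLv$.

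Fix $l\ge1$ and let $\eta=2^{-l}$. Each edge difference has the form $\varphi(\eta p)-\varphi(\eta p+\eta j)$, with $j\in\{-2,\dots,2\}^D$. Split $\hat\varphi$ at $|\omega|=\zeta/\eta$, where $\zeta=N^{-1/D}$.

For the low frequencies, Cauchy–Schwarz bounds each squared difference by

$$C\eta^2\int_{|\omega|\le\zeta/\eta}|\omega|^2(1+|\omega|^2)^{-\nu-D/2}\,d\omega\le CB\,\eta^{2\nu}\zeta^{2-2\nu}.$$

The factor $B$ is needed only when $\nu=1$. The sum over $O(N)$ edges is at most $CB\eta^{2\nu}N^a$.

For the high frequencies, fix $j$ and sum over all $p\in\mathbb Z^D$. Parseval's identity for Fourier series, followed by Cauchy–Schwarz over the aliased frequencies, bounds this sum by

$$C\eta^{2\nu}\sup_{\vartheta\in[-\pi,\pi]^D}\ \sum_{k\in\mathbb Z^D:\,|\vartheta+2\pi k|>\zeta}\frac{\min\{1,|\vartheta+2\pi k|^2\}}{|\vartheta+2\pi k|^{2\nu+D}}.$$

The terms with $k\ne0$ sum to $O(1)$, because $\nu>0$. The term $k=0$ is at most $C(1+\zeta^{2-2\nu-D})\le CN^a$.

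Summing over levels gives $v^TLv\le CB^2N^a$. This proves (7).

**Step 4: the preconditioner.** Build one graph per process, and now let $L$ be the direct sum of their matrices. Let $\Sigma_b$ and $T$ be the diagonal covariance matrices of the offsets and the independent noises.

Let $U$ have one row per observation, with $+1$ at the vertex of its input and $-1$ at its replication. Define

$$P=U\operatorname{diag}(L^{-1},\Sigma_b)U^T+T.$$

By Lemma 1, (7) and Lemma 2,

$$P/(CB)\preceq\tilde\Omega\preceq CB^2N^aP,$$

with $a$ evaluated at $\nu=\mu$. The Woodbury identity gives

$$P^{-1}=T^{-1}-T^{-1}UM^{-1}U^TT^{-1},\qquad M=\operatorname{diag}(L,\Sigma_b^{-1})+U^TT^{-1}U.$$

The matrix $M$ is positive definite and has $O(NB)$ nonzero entries. It is a graph Laplacian plus a nonnegative diagonal.

For such a matrix, the solvers of [11], [12] with iterative refinement produce, with probability at least $1/2$, a symmetric operator between $(1-\epsilon)M^{-1}$ and $(1+\epsilon)M^{-1}$. It is built and applied in time $\tilde O(N\log(1/\epsilon))$.

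Substituting this operator changes $P^{-1}$ by at most $\epsilon T^{-1}$ in the semidefinite order. Since $\|P\|$ and $\|T^{-1}\|$ are $2^{O(B)}$, the choice $\epsilon=2^{-CB}$ keeps the result within a factor of two of $P^{-1}$.

The preconditioned condition number is $O(B^3N^a)$. Conjugate gradients reach the residual required by Lemma 2 in $\tilde O(N^{a/2})$ iterations, each costing $\tilde O(N)$. Finally, $1+a/2=\tau_0$. ∎

### D. Proof of Theorem 2

Clearly (b) implies (c).

To see that (a) implies (b), normalize $y$ and consider the system $z-\Phi_o^Tw=0$, $\Phi_oz=y$. Its matrix has $\tilde O(N)$ nonzero entries, and both the matrix and its inverse have norm $2^{O(B)}$. Rounding to $CB$ bits and clearing denominators gives a sparse linear system with precision parameter $O(B)$. For large $C$, solving it gives the residual required by Lemma 2.

We now prove that (c) implies (a). Here $B$ is the precision of the given system. We write $\Lambda$ for quantities of size $2^{O(B)}$ that do not depend on the spacing $h$ chosen below.

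By Lemma 1, after relabeling, one of two cases holds.

- **Smooth case:** $\mu_1>1$. Let $c$ be the first coordinate vector, and put $\nu=1$.
- **Transfer case:** $\mu_1\le1$, and $c$ is a cancellation at process 1. Scale $c$ so that its first entry is $1/2$, and put $\nu=\mu_1$.

In both cases, fix $\nu'$ with $\nu<\nu'<\min\{\nu(c),2\}$.

**Step 1: elementary equations.** Let $u_0=0$. We rewrite the system using only equations of the form

$$u_j-u_k-u_l+u_0=r, \tag{8}$$

where indices may repeat.

For each original unknown, introduce $B$ successive doublings. Binary expansion writes each row of the system as a signed sum of these variables. Accumulate that sum from $u_0$, with a new unknown for each partial sum. Doubling, addition and subtraction all have the form (8) with $r=0$. The last equation of the row has $k=l=0$ and carries its right-hand side.

The result is a square system $\tilde A$ with $O(nB)$ equations. For an arbitrary right-hand side, each new unknown is a linear form in the original unknowns and that right-hand side, with coefficients at most $2^{B+1}$ in absolute value. Eliminating the new unknowns recovers $A$. Hence $\tilde A$ is nonsingular, $\|\tilde A^{-1}\|\le\Lambda$, and the solution $u$ has norm at most $\Lambda$.

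**Step 2: the design.** A *cell* is a triple of inputs $(z-h,z,z+h)$. Give each equation two cells. Place the centers at $\Delta,2\Delta,\dots$, where $\Delta$ is the largest power of two that keeps them in $(0,1)$. Let $h<\Delta/2$ be a power of two. Set $s_i=1$ and $t_i=h^2$.

Process 1 has one replication for each unknown and one labeled $0$. Each process in the support of $c$ is observed once at each input. For equation (8), the observations are assigned to replications as follows. The labels $w,w'$ denote new replications used only for that equation.

| Case | Process | First cell | Second cell |
|---|---|---|---|
| Smooth | 1 | $(j,w,0)$ | $(k,w,l)$ |
| Transfer | 1 | $(j,k,j)$ | $(l,0,l)$ |
| Transfer | each other observed process | $(w,w',w)$ | $(w,w',w)$ |

For each original unknown $j$, choose an observation $o(j)$ of process 1 with label $j$. Query replication $0$ of process 1 at the same input. The instance has $N=O(nB)$.

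**Step 3: the optimal error is small.** In each cell, take the second difference of the observations of each process and combine them with the weights $c$. Subtract the second cell's contrast from the first.

In both cases the offsets contribute

$$b_{1,j}-b_{1,k}-b_{1,l}+b_{1,0}.$$

By (6), the remaining terms have standard deviation $O(h^{\nu'})$. Applying $\tilde A^{-1}$ to these contrasts thus estimates every $b_{1,j}-b_{1,0}$ with root mean square error at most $\Lambda h^{\nu'}$.

The difference $y_{o(j)}-y_j^*$ equals $b_{1,j}-b_{1,0}$ up to noise of standard deviation $\sqrt2h^2$. Therefore

$$R^*\le\Lambda h^{2\nu'}. \tag{9}$$

This predictor is used only to bound $R^*$; the reduction does not compute it.

**Step 4: a shift that encodes the solution.** We first record a bound.

> **(G4)** Let $F$ be supported on process 1, with entries at most $\Lambda$ in absolute value. Give each query the value of $F$ at its input. If $F$ is affine on every cell, then $\operatorname{cost}(F)\le\Lambda/h$. If $F$ is constant on every cell, then $\operatorname{cost}(F)\le\Lambda$.

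To prove it, let $a_z$ and $a_z'$ be the central value and the slope of $F$ in the cell at $z$. With $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$, put

$$\varphi(x)=\sum_z\big(a_z+a_z'(x-z)\big)\operatorname{sinc}^2\Big(\frac{x-z}\Delta\Big).$$

Then $\varphi(z)=a_z$ and $\varphi'(z)=a_z'$. The function is square integrable, and its Fourier transform is supported in $[-2\pi/\Delta,2\pi/\Delta]$. Each $S_e$ is at least $1/\Lambda$ there. Hence the norms $\|\varphi\|_{W_e}$ and $\sup|\varphi''|$ are at most $\Lambda/h$.

By A2, adding suitable fixed multiples of $\varphi$ to the $W_e$ changes $f_1$ by $\varphi$ and leaves the other trends unchanged. By Taylor's theorem, $F-\varphi$ is at most $\Lambda h$ at each input. Assign this remainder to the independent noises, whose standard deviation is $h^2$. Then (G1) gives cost at most $\Lambda/h$. When all slopes vanish, each of these bounds improves by a factor $h$. This proves (G4).

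Next define a vector $v$ on the observations. For equation (8), put $r$ at the first input of the first cell in the smooth case. In the transfer case, put $r$ at both outer inputs of process 1 in the first cell. All other entries are zero. Thus $v$ is known without solving the system.

Extend it to the queries by $v_j^*=v_{o(j)}-u_j$. We claim that

$$\operatorname{cost}(v,v^*)\le\Lambda h^{-\nu}. \tag{10}$$

Shift each offset $b_{1,j}$ by $u_j$, and shift the auxiliary offsets as specified below. This costs at most $\Lambda$. Let $F$ be the remaining part of $(v,v^*)$. Since $u_0=0$, its value at query $j$ equals its value at observation $o(j)$.

In the smooth case, shift the offset of $w$ by $u_w=(u_k+u_l)/2$. On the two cells, $F$ equals

$$(r-u_j,\,-u_w,\,0)\qquad\text{and}\qquad(-u_k,\,-u_w,\,-u_l).$$

Both triples are affine, by (8). So (G4) gives (10).

In the transfer case, the values of $F$ for process 1 are

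$$(r-u_j,\,-u_k,\,r-u_j)\qquad\text{and}\qquad(-u_l,\,0,\,-u_l).$$

By (8), each is a constant triple plus $(0,u_l,0)$. The constants cost at most $\Lambda$, by (G4).

Choose $e$ with $\nu_e=\mu_1$ and $\alpha_{1,e}\ne0$. At both cell centers $z$, add $(u_l/\alpha_{1,e})\psi((\cdot-z)/h)$ to $W_e$. This produces $(0,u_l,0)$ in process 1.

In any other observed process $i$, it produces $(0,u_l\alpha_{i,e}/\alpha_{1,e},0)$ in both cells. Shifting the offset of $w'$ by $-u_l\alpha_{i,e}/\alpha_{1,e}$ cancels this exactly. By (5), the total cost is at most $\Lambda h^{-\nu}$, which proves (10).

**Step 5: the solver.** Put $\theta=h^{(\nu+\nu')/2}$. Draw $(y,y^*)$ from the model and run the $N^\kappa$-optimal algorithm on $y+\theta v$. From its output $\hat y$, return

$$\hat u_j=v_{o(j)}-(\hat y_j-y_j^*)/\theta.$$

On the original unknowns,

$$\|\hat u-u\|=\theta^{-1}\|\hat y-(y^*+\theta v^*)\|.$$

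By (10) and (G3), the law of $(y+\theta v,\,y^*+\theta v^*)$ is within $\Lambda h^{(\nu'-\nu)/2}$ of the model law. Under the model law, Markov's inequality bounds the squared prediction error by $10N^\kappa R^*$ with probability at least $0.9$. Using (9) and $N^\kappa\le\Lambda$, we obtain

$$\|\hat u-u\|\le\Lambda h^{(\nu'-\nu)/2}$$

with probability at least $0.9-\Lambda h^{(\nu'-\nu)/2}$.

Choose $h=2^{-CB}$ so that these two $\Lambda h^{(\nu'-\nu)/2}$ terms are at most $\min\{2^{-B},0.1\}$. The prediction instance then has precision $O(B)$.

It remains to make the draw efficient. Use $\Phi g$ with $g$ standard normal, where $\Phi$ comes from Lemma 2. The true covariance has eigenvalues at least $h^4$, so the total variation error is $O(N\delta/h^4)$. This is at most $0.1$ for suitable $\delta=2^{-O(B)}$.

The solver succeeds with probability at least $0.7$ and takes time $\tilde O(n^\tau)$. ∎

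### E. Proof of Theorem 3

Use $2n$ cells as in the smooth case of Section D, with $s_1=1$, $t_1=h^2$ and $1<\nu'<\min\{\mu_1,2\}$.

We assign the $6n$ observations to $n$ replications by a standard expansion argument [26]. Choose the labels independently and uniformly. If no label occurs exactly once in some set of $k$ cells, that set uses at most $3k/2$ labels. The probability that this happens for some $1\le k\le c_1n$ is at most

$$\sum_k\binom{2n}k\binom n{\lfloor3k/2\rfloor}\Big(\frac{3k}{2n}\Big)^{3k}\le\sum_k\big(C\sqrt{k/n}\big)^k<1,$$

for a small absolute $c_1$. Fix an assignment for which it does not happen.

Let $\mathcal R\subset\mathbb R^{6n}$ be the space of combinations of the $2n$ cell contrasts $(1,-2,1)$ in which every offset cancels. It does not depend on $h$. It has three properties:

- Its dimension is at least $n$, since there are $2n$ independent contrasts and $n$ constraints.
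- Every nonzero element involves more than $c_1n$ cells, since a label occurring once cannot cancel.
- Its orthogonal complement consists of the sums of an offset shift and a vector affine on each cell.

Fix an ordering. By Gaussian elimination, at least $n$ indices $j$ are the last nonzero coordinate of some element of $\mathcal R$. For these indices, (6) gives

$$\operatorname{Var}(y_j\mid\text{earlier observations})\le C_nh^{2\nu'}.$$

Now let $j\notin S$ and $|S|+1\le c_1n$. No nonzero element of $\mathcal R$ is supported in $S\cup\{j\}$. So $\mathcal R^\perp$ projects onto these coordinates, and it contains a vector with $v_j=1$ and $v_S=0$.

By (G1) and (G4), this vector has cost at most $C_n/h$. By (G2), $\operatorname{Var}(y_j\mid y_S)\ge h^2/C_n^2$. There are finitely many orderings, indices and sets, so $C_n$ can be chosen uniformly. Since $\nu'>1$, a small enough $h$ makes the ratio at least $\Gamma$.

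Finally, the chain rule gives

$$\mathrm{KL}(P\|Q)\ge\frac12\sum_j\log\frac{\operatorname{Var}(y_j\mid y_{S_j})}{\operatorname{Var}(y_j\mid\text{earlier observations})}.$$

Every term is nonnegative, which proves the last assertion. ∎

### F. Proofs of Proposition 1 and Corollary 2

**Proposition 1, part 1.** Apply randomized coordinate descent to $\tilde\Omega w=y$, sampling coordinates in proportion to the diagonal. Each step multiplies the expected squared error in the $\tilde\Omega$ norm by at most $1-\lambda_{\min}(\tilde\Omega)/\operatorname{tr}\tilde\Omega$ [27].

Here the trace is $O(N)$ and the smallest eigenvalue is at least $1/\gamma$. Maintaining $\Phi_o^Tw$ makes each step cost $\mathrm{poly}(B)$. After $O(\gamma NB)$ steps, Lemma 2 applies.

**Proposition 1, part 2.** With identical inputs, the average replication of each process is sufficient for $f$. Given $f$ and $y$, the conditional mean of an offset is a known multiple of that replication's summed residuals. It therefore suffices to compute the posterior mean of $f$ with one replication per process.

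For $D=1$, each trend feature of Lemma 2 is supported on an interval, and at most $\mathrm{poly}(B)$ intervals contain any point. Treat the $I$ offset columns as supported on all of $[0,1]$. In the normal equations for these coefficients, two variables interact only if their intervals meet.

Eliminate the variables in order of right endpoint. At each step, all remaining neighbors contain that endpoint. There are thus at most $\mathrm{poly}(B)$ of them, and their intervals already meet one another. The total time is $\tilde O(N)$, and the accuracy follows as in Lemma 2. ∎

**Corollary 2.** Repeat the smooth case of Sections D and E with $\Delta=1$, so that the inputs lie in $[0,N]$. The spectral density of $f_1$ has all moments, which gives (6). It is bounded below on $[-2\pi,2\pi]$, which gives (G4). The construction in Lemma 2 applies directly to Gaussian kernels on the whole line. These are the only properties of the trend used in those two arguments. ∎
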